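# Sharp Recovery Thresholds for Nonnegative Spikes over a Band-Limited Background

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when sparse-plus-smooth regularization returns the true components of a signal. The signal lives on the circle and is the sum of $k\ge1$ nonnegative spikes, with no minimum separation, and a trigonometric polynomial of degree $m\ge1$. Its Fourier coefficients are observed up to frequency $N\ge m$. The components are estimated by the noiseless limit of the composite problem, with a nonnegativity constraint on the spikes.

We find two sharp thresholds. Every configuration of $k$ spikes is recovered if and only if $N>k(m+1)$. For independent uniform positions, with $k/N$ bounded away from $1$, recovery has a phase transition in $m$, which we locate explicitly. If $k\sim\kappa N$ with $0<\kappa<1$, it occurs at $m\sim(\kappa-1-\log\kappa)N/\log N$. If $k\sim N^\alpha$ with $0<\alpha<1$ and $1/(1-\alpha)$ not an integer, it occurs at $m\sim N/\lfloor 1/(1-\alpha)\rfloor$.

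For bounded noise and backgrounds that are not band-limited, we give explicit regularization parameters on the torus of any dimension. With these, the composite problem estimates a Sobolev background at the minimax rate.

## 1. Introduction

### 1.1 Composite deconvolution

Images in microscopy and radio astronomy often show point sources on a diffuse background. We model such a scene on $\mathbb T=\mathbb R/\mathbb Z$ as $s_1^\dagger+s_2^\dagger$, where $s_1^\dagger$ is a nonnegative measure with finite support $S$ and $s_2^\dagger$ belongs to a Hilbert space $\mathcal H$. Let $\mathcal T_N$ be the space of real trigonometric polynomials of degree at most $N$, with the $L^2$ norm. The observation is

$$y=\Phi(s_1^\dagger+s_2^\dagger)+e\in\mathcal T_N,$$

where $\Phi$ truncates a Fourier series to the frequencies $|l|\le N$ and $e$ is noise. The sparse-plus-smooth estimator solves

$$\min_{s_1\ge0,\ s_2\in\mathcal H}\ \tfrac12\|y-\Phi(s_1+s_2)\|_2^2+\lambda_1\|s_1\|_{\mathcal M}+\tfrac{\lambda_2}{2}\|s_2\|_{\mathcal H}^2. \tag{1}$$

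Here $\|\cdot\|_{\mathcal M}$ is the total-variation norm, which equals the mass for $s_1\ge0$.

Debarre, Aziznejad and Unser [2] described the form of the solutions of such problems. Jarret and Fageot [1] showed that the smooth component can be eliminated, leaving a single-component problem with a reweighted data term. Their experiments, which also impose $s_1\ge0$, separate the two components well. The accuracy drops when the number of spikes grows, and they leave the interaction of $\lambda_1$ and $\lambda_2$ open. These representer theorems do not say when the computed components are the true ones.

The question has an exact form for band-limited backgrounds, $\mathcal H=\mathcal T_m$. Without noise, letting $\lambda_1\to0$ and $\lambda_2/\lambda_1\to0$ turns (1) into

$$\min_{s_1\ge0,\ s_2\in\mathcal T_m}\ \|s_1\|_{\mathcal M}\qquad\text{subject to}\qquad\Phi(s_1+s_2)=\Phi(s_1^\dagger+s_2^\dagger). \tag{2}$$

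In decoupled form, (2) seeks the lightest nonnegative measure with prescribed coefficients in the band $m<|l|\le N$. It is unchanged if $\Phi$ is replaced by any convolution whose transfer function is nonzero exactly on $|l|\le N$.

### 1.2 From sparse to sparse-plus-smooth recovery

Without a background, $k\le N$ nonnegative spikes are always determined by the data. This theorem of Carathéodory [4] underlies separation-free super-resolution [5–8]. Guarantees for signed spikes require a minimum separation [9].

With a band-limited background, three earlier lines of work are closest to ours.

- Logan [10] and Donoho and Logan [11] showed that $L^1$ minimization separates a band-limited signal from sparse noise when a time-bandwidth product is small. Their data are not blurred, so no super-resolution is involved.
- Marziliano, Vetterli and Blu [12] treat blurred data algebraically. An annihilating filter recovers both components from exact data when $N\ge m+2k$.
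- Georgiou [13] proposed to split a Toeplitz covariance into a singular part and a moving-average part of maximal variance. This is problem (2) with the extra constraint $s_2\ge0$.

Other guarantees for composite models concern prediction error [3], separated spikes with sparse outliers [14], or atoms separated from the support of the continuous part [15]. To our knowledge, no sharp recovery threshold was known for (2), for either worst-case or random positions.

### 1.3 Contributions and outline

Our main result, Theorem 1, is the phase transition of (2) for random spikes, over the whole range $1\le k\le\kappa_0N$ with $\kappa_0<1$. It rests on the exact worst-case threshold (Theorem 2) and on local criteria that allow arbitrarily many spikes (Proposition 3 and Theorem 3). These results are one-dimensional and noiseless, and they hold for all positive amplitudes simultaneously.

Section 4 returns to the penalized problem (1). It shows what the thresholds imply for tuning, and gives explicit parameters for noisy data in any dimension. Section 5 compares the thresholds with those of single-component and algebraic methods. The longer proofs are in the appendices.

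## 2. Recovery Results for Single-Component Problems

We write $s[l]=\int e^{-2\pi ilt}\,ds(t)$, and $|t-t'|$ for the distance on the circle. We use the following standard facts about $f\in\mathcal T_D$:

$$\|f'\|_p\le2\pi D\|f\|_p\ \ (p=1,\infty),\qquad\|f\|_\infty\le(2D+1)\|f\|_1,\qquad|f(x+iy)|\le e^{2\pi D|y|}\|f\|_\infty. \tag{3}$$

If $D<Q$, the average of $f$ over any coset of $Q^{-1}\mathbb Z$ equals $\int f$. If $f\ge0$ and $f\ne0$, then $f$ has at most $D$ distinct zeros.

### 2.1 Nonnegative spikes

For a real measure $s$, let $T_s$ be the Hermitian Toeplitz form $P\mapsto\int|P|^2ds$ on the span of $e^{2\pi ilt}$, $0\le l\le N$. It depends only on $\Phi s$.

**Proposition 1** (Carathéodory–Toeplitz [4]). *If $T_s\succeq0$, some nonnegative measure $\nu$ satisfies $\Phi\nu=\Phi s$. If $s$ is a nonnegative measure supported on at most $N$ points, then $\nu=s$ is the only such measure.*

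### 2.2 Separated spikes

**Proposition 2** ([9, Proposition 2.1]). *Let $F\ge128$ be an integer, and let the points of $S\subset\mathbb T$ be at mutual distance at least $2/F$. For every $v\in\mathbb C^S$ with unimodular entries, there is a complex trigonometric polynomial $g_v$ with frequencies in $[-F,F]$ such that $|g_v|\le1$ and $g_v(s)=v_s$ for $s\in S$.*

## 3. Sparse-plus-Smooth Recovery Thresholds

Throughout this section, $1\le m\le N$.

**Definition.** A finite set $S$ is *recoverable* if, for every $s_1^\dagger\ge0$ with support $S$ and every $s_2^\dagger\in\mathcal T_m$, the pair $(s_1^\dagger,s_2^\dagger)$ is the unique solution of (2). It is *obstructed* if no such pair is a solution of (2).

Both properties are translation invariant. Recoverability persists when $m$ decreases, and obstruction persists when $m$ increases or points are added to $S$. When $s_2^\dagger>0$, both conclusions also hold under Georgiou's constraint $s_2\ge0$, since a competitor can be moved towards the true pair by convexity.

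### 3.1 Main theorem

Let $I(\kappa)=\kappa-1-\log\kappa$. For $1\le k<N$, put

$$\rho=\frac{\log N}{I(k/N)}>1.$$

**Theorem 1** (Phase transition). *Fix $\kappa_0,\varepsilon\in(0,1)$. Let $k$ and $m$ depend on $N$, with $1\le k\le\kappa_0N$, and let $S$ consist of $k$ independent uniform points of $\mathbb T$. As $N\to\infty$:*

1. *If $m\lfloor(1+\varepsilon)\rho\rfloor\le(1-\varepsilon)N$, then $S$ is recoverable with probability tending to $1$.*
2. *If $m\lfloor(1-\varepsilon)\rho\rfloor\ge(1+\varepsilon)N$, then $S$ is obstructed with probability tending to $1$.*

The proof is in Appendix D. Let $m^*$ be the largest $m$ for which $S$ is recoverable, or $0$ if there is none. Computing $\rho$ in two regimes gives the following.

**Corollary 1.** *The following limits hold in probability.*

- *If $k/N\to\kappa\in(0,1)$, then $m^*\log N/N\to\kappa-1-\log\kappa$.*
- *If $k\sim N^\alpha$ with $0<\alpha<1$ and $1/(1-\alpha)\notin\mathbb N$, then $m^*/N\to1/\lfloor1/(1-\alpha)\rfloor$.*

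Thus the background may occupy almost the whole observed band when $\alpha<1/2$, half of it when $1/2<\alpha<2/3$, a third of it when $2/3<\alpha<3/4$, and so on.

The number $\rho$ has a simple meaning. As in the Erdős–Rényi law [16], it estimates the largest $r$ for which some arc of length $r/N$ contains $r$ spikes. Theorem 1 says that this single cluster decides recovery, through the condition $rm<N$.

### 3.2 Maximum number of spikes

**Theorem 2** (Worst-case threshold). *Let $k\ge1$. Every set of $k$ points is recoverable if and only if*

$$N>k(m+1).$$

*If $N<k(m+1)$, then $k$ consecutive points with spacing $1/((k+1)(m+1))$ form an obstructed set.*

The proof is in Appendix A. Its success part extends Carathéodory's theorem to moment sequences whose first $m$ nonconstant terms are unknown and whose mass is only bounded above.

### 3.3 Local criteria

Theorem 2 counts all the spikes on the circle, whereas Theorem 1 requires criteria that count them locally. The first criterion handles clusters of bounded size and is proved in Appendix B.

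**Proposition 3** (Bounded clusters). *Let $r\ge1$ be an integer.*

*(a) Suppose $S$ is a union of $r$ sets, each with minimum separation at least $2/F$, where $F\ge128$ is an integer. If $N>r(m+1)+2r(r+1)F$, then $S$ is recoverable.*

*(b) For each $\varepsilon\in(0,1)$ there is $\delta=\delta(r,\varepsilon)\in(0,1/2)$ such that the following holds for large $N$. Suppose $rm\ge(1+\varepsilon)N$, and put $Q=N+m+1$. If, for some $t_0$, each of the points $t_0+j/Q$, $1\le j\le r$, is within $\delta/Q$ of $S$, then $S$ is obstructed.*

The second criterion allows the number of spikes to be proportional to $N$. Divide $\mathbb T$ into $K$ equal half-open arcs, called *cells*. A *run* is a sequence of consecutive cells.

**Theorem 3** (Density criteria). *For each $\varepsilon\in(0,1)$ there are integers $J,W,K_0,n_0$ such that the following holds whenever $K\ge K_0$ is a multiple of $J$ and $n\ge n_0$ is an integer.*

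*(a) Suppose $N\ge(1+\varepsilon)nK$ and $m+1\le(1-\varepsilon)K/J$. If any $J$ distinct cells lying in a common run of $W$ cells contain at most $Jn$ points of $S$ in total, then $S$ is recoverable.*

*(b) Suppose $N\le(1-\varepsilon)nK$ and $m\ge(1+\varepsilon)K/J$. If some $J$ consecutive cells each contain at least $n$ points of $S$, then $S$ is obstructed.*

In both parts, the critical event is that the spikes reach density $N$ on a set of measure $1/m$. No separation is assumed, and the positions inside the cells are arbitrary. The proof is in Appendix C.

## 4. Application to Noisy Deconvolution

### 4.1 Consequences for the regularization parameters

Obstruction is not specific to the limit that defines (2).

**Proposition 4.** *Let $\mathcal H=\mathcal T_m$ with any Hilbert norm, where $1\le m\le N$, and let $s_1^\dagger\ge0$ have finite support $S$.*

*(a) If $S$ is recoverable, the solutions of (1) converge weak-\* to $(s_1^\dagger,s_2^\dagger)$ whenever $\lambda_1$, $\lambda_2/\lambda_1$ and $\|e\|_2^2/\lambda_1$ tend to $0$.*

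*(b) If $S$ is obstructed, then for all $s_2^\dagger$ in an open half-space of $\mathcal T_m$, some weak-\* neighborhood of $(s_1^\dagger,s_2^\dagger)$ contains no solution of (1), for any $y$ and any $\lambda_1,\lambda_2>0$.*

*Proof.* (a) Compare the objective at a solution $(\hat s_1,\hat s_2)$ with its value at the true pair. This shows that the residual tends to $0$ and that $\|\hat s_1\|_{\mathcal M}\le\|s_1^\dagger\|_{\mathcal M}+o(1)$. Hence $\hat s_1$ and $\hat s_2=\Phi\hat s_2$ are bounded, and every cluster point solves (2).

(b) A competitor of smaller mass gives $q\in\mathcal T_m$ with $\int q<0$ and $T_{s_1^\dagger}+T_q\succeq0$. Adding a small positive constant to $q$ makes this form positive definite and keeps $\int q<0$. Suppose $\langle s_2^\dagger,q\rangle_{\mathcal H}>0$. After multiplying $q$ by a small positive number, the inequalities

$$T_{s_1}+T_q\succ0,\qquad\|s_2-q\|_{\mathcal H}<\|s_2\|_{\mathcal H}$$

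hold at the true pair, and therefore in a neighborhood of it. For $(s_1,s_2)$ in that neighborhood, Proposition 1 gives $\nu\ge0$ with $\Phi\nu=\Phi s_1+q$. The pair $(\nu,s_2-q)$ has the same measurements, and both of its penalties are strictly smaller. ∎

### 4.2 General backgrounds in any dimension

We now work on $\mathbb T^d$, and $\Phi$ keeps the frequencies $|l|_\infty\le N$. Let $\omega:\{0,1,\dots\}\to(0,\infty)$ be nonincreasing, and define $\mathcal H$ by

$$\|f\|_{\mathcal H}^2=\sum_l|f[l]|^2/\omega(|l|_\infty)^2.$$

Assume that $s_1^\dagger\ge0$ consists of at most $k$ spikes, that $\|s_2^\dagger\|_{\mathcal H}\le R$, and that $\|e\|_2\le\delta$. Here $k\ge1$, $R>0$ and $\delta\ge0$ are known.

**Theorem 4** (Explicit tuning). *Put*

$$m_0=\Big\lfloor\frac{N+1}{8(16k)^{1/d}}\Big\rfloor,\qquad\mathcal E=\delta+R\,\omega(m_0),\qquad\lambda_1=\frac{\mathcal E}{2}\sqrt{\frac{(N+1)^d}{k}},\qquad\lambda_2=\omega(m_0)^2.$$

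*Every solution of (1) satisfies*

$$\|\hat s_2-s_2^\dagger\|_2\le9\mathcal E,\qquad\|\Phi(\hat s_1-s_1^\dagger)\|_2\le9\mathcal E.$$

*Suppose moreover that $\omega(j)=(1+j)^{-\beta}$ with $\beta>0$, that $k\le N^d$, and that $\delta\le R$. Then the smallest worst-case $L^2$ error on $s_2^\dagger$, over all estimators, is of order*

$$\delta+R\,(k^{1/d}/N)^\beta,$$

*and (1) attains it. The constants depend only on $d$ and $\beta$.*

The proof is in Appendix E. For a Sobolev background, $k$ unseparated spikes therefore cost as much as dividing the cutoff frequency by $k^{1/d}$. In this rule $\lambda_2$ is set by the number of spikes, and the noise level enters only $\lambda_1$.

## 5. Comparison with Other Approaches

### 5.1 Compared to single-component recovery

Without a background, problem (2) recovers any $N$ nonnegative spikes. By Theorem 2, a background of degree $m\ge1$ reduces this number to $\lfloor(N-1)/(m+1)\rfloor$. A background of degree one already halves it.

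Separation arguments reach only the first step of Corollary 1. Modulating the polynomials of Proposition 2 into the band $(m,N]$ gives recovery for spikes separated by a constant multiple of $1/(N-m)$. Random spikes lose this separation once $k\gg\sqrt N$.

### 5.2 Compared to algebraic reconstruction

The condition $N\ge m+2k$ of [12] is additive, whereas Theorem 2 is multiplicative. However, no method is uniformly stable when $km$ is much larger than $N$.

**Proposition 5.** *Let $d=1$, $m\le N$ and $km\ge4N$. Consider all scenes made of at most $k$ nonnegative spikes and a background in $\mathcal T_m$, with noise $\|e\|_2\le\delta$. Every estimator of the background has worst-case $L^2$ error at least*

$$\tfrac14\sqrt{N/(km)}\ 2^{\lfloor km/(4N)\rfloor}\,\delta.$$

The proof is in Appendix E.

## 6. Conclusion

For nonnegative spikes over a band-limited background on the circle, we determined when the composite problem returns the true decomposition. The answer is exact in the worst case and asymptotically sharp for random positions. In both cases, the cutoff must exceed the background bandwidth multiplied by the size of the largest unresolved cluster.

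The sharp thresholds concern exact recovery and do not quantify the error beyond the transition. They do not cover signed spikes, higher dimensions, or the sampled Gaussian point-spread function used in the experiments of [1].

## Appendix A. Proof of Theorem 2

### A.1 A dual criterion

Let $\mathcal C_D(S)=\{p\in\mathcal T_D:\ p\ge0,\ p=0\text{ on }S\}$. If $(s_1,s_2)$ is feasible for (2), then $\sigma=s_1-s_1^\dagger$ satisfies $\Phi\sigma=s_2^\dagger-s_2\in\mathcal T_m$, and $\sigma[0]$ is the excess mass of $s_1$.

**Lemma 1.** *(a) Suppose $\#S\le N$. Suppose also that every nonzero $q\in\mathcal T_m$ with $\int qp\ge0$ for all $p\in\mathcal C_N(S)$ has $\int q>0$. Then $S$ is recoverable.*

*(b) Suppose some $q\in\mathcal T_m$ has $\int q\le0$ and $\int qp>0$ for all nonzero $p\in\mathcal C_N(S)$. Then $S$ is obstructed.*

*Proof.* (a) For a feasible pair, $q=\Phi\sigma$ satisfies $\int qp=\int p\,ds_1\ge0$ on $\mathcal C_N(S)$. If $\sigma[0]\le0$, then $q=0$, and Proposition 1 gives $\sigma=0$.

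(b) The form $T_{s_1^\dagger}$ is positive semidefinite, and $T_q$ is positive definite on its null space $\{P:P|_S=0\}$. By compactness of the unit sphere, $T_{s_1^\dagger}+\tau T_q\succ0$ for small $\tau>0$. This remains true when $\tau q$ is replaced by $\tilde q=\tau q-\tau'$ with $\tau'>0$ small. Proposition 1 gives $s_1\ge0$ with $\Phi s_1=\Phi s_1^\dagger+\tilde q$. The pair $(s_1,s_2^\dagger-\tilde q)$ is feasible and has smaller mass. ∎

### A.2 Sufficiency

Sufficiency follows from the next lemma with $M=m+1$.

**Lemma 2.** *Let $M\ge2$, $k\ge1$ and $N>kM$. Let $\mu,\nu\ge0$ be measures, with $\mu$ supported on at most $k$ points. If $\sigma=\nu-\mu$ satisfies $\sigma[0]\le0$ and $\sigma[l]=0$ for $M\le|l|\le N$, then $\sigma=0$.*

*Proof.* Write $z=e^{2\pi it}$. Let $w_1,\dots,w_r$, with $r\le k$, be the distinct values of $z^M$ on the support of $\mu$. The polynomial $p=\prod_j|z^M-w_j|^2$ has its frequencies in $M\mathbb Z\cap[-N,N]$, so

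$$0\le\int p\,d\nu=\int p\,d\sigma=p[0]\,\sigma[0]\le0.$$

Hence $\sigma$ is carried by the $M$-point sets $O_j=\{z^M=w_j\}$.

Put $c_j(a)=\int_{O_j}z^a\,d\sigma$ for integers $a\ge0$. If $a+rM\le N$, then

$$\sum_jc_j(a)\,w_j^{\,h}=\int z^{a+hM}d\sigma=0\qquad(h=1,\dots,r).$$

This Vandermonde system forces $c_j(a)=0$ for all $j$.

If $r<k$, this applies to $a=0,\dots,M-1$, so $\sigma$ vanishes on each $O_j$.

If $r=k$, it applies to $a=0$ and $a=1$. Each $O_j$ then contains exactly one atom $z_j$ of $\mu$, and

$$\int_{O_j}|z-z_j|^2d\nu=\int_{O_j}|z-z_j|^2d\sigma=0.$$

So the restriction of $\sigma$ to $O_j$ is a point mass at $z_j$. It vanishes because $c_j(0)=0$. ∎

### A.3 Necessity

Let $M=m+1$ and $b=1/(2M)$. Define

$$B(t)=\frac{\cos^2\pi Mt}{(\sin^2\pi t-\sin^2\pi b)^2},\qquad q_0(t)=(\sin^2\pi t-\sin^2\pi b)\,B(t).$$

The polynomial $q_0$ is a classical extremal in problems on the sign of zero-mean polynomials; see [17]. The numerator of $B$ has double zeros at $\pm b$, so $B\in\mathcal T_{m-1}$ and $q_0\in\mathcal T_m$. The polynomial $q_0$ is negative exactly on $(-b,b)$ and vanishes exactly on $b+M^{-1}\mathbb Z$. Averaging over this coset gives $\int q_0=0$.

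Let $Q=(k+1)M$ and $\Gamma=b+Q^{-1}\mathbb Z$. The set $S=\Gamma\cap(-b,b)$ has $k$ points. If $N\le kM$, then $N+m<Q$, so

$$\int q_0p=\frac1Q\sum_{\gamma\in\Gamma}q_0(\gamma)p(\gamma)\qquad(p\in\mathcal T_N). \tag{4}$$

Thus $\sigma=Q^{-1}\sum_\gamma q_0(\gamma)\delta_\gamma$ satisfies $\Phi\sigma=q_0$. It has zero mass and is negative only on $S$. For small $\tau>0$, the pair $(s_1^\dagger+\tau\sigma,\ s_2^\dagger-\tau q_0)$ is feasible with unchanged mass. So $S$ is not recoverable.

If $N<kM$, a nonzero $p\in\mathcal C_N(S)$ cannot vanish at all the $Q-M=kM$ points of $\Gamma$ where $q_0\ne0$. The right side of (4) is then positive, and $S$ is obstructed by Lemma 1(b). ∎

We record one more consequence of Lemma 1(b), obtained with $q=q_0$ and $f=Bp$. An arbitrary finite set $S$ is obstructed if

$$\int f(t)\sin^2(\pi t)\,dt>\sin^2(\pi b)\int f\qquad\text{for all nonzero }f\in\mathcal C_{N+m-1}(S). \tag{5}$$

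## Appendix B. Proof of Proposition 3

**(a)** We localize Lemma 2 with an exact partition of unity. Multiplying polynomials attached to separated subsets is an idea from [7].

Let $S'$ be one of the $r$ separated sets, and let $v$ be uniform on $\{\pm1\}^{S'}$. With $g_v$ from Proposition 2, put

$$w_s(t)=\big|\mathbb E[v_sg_v(t)]\big|^2\qquad(s\in S').$$

Then $w_s\in\mathcal T_{2F}$ and $w_s(s')=\mathbf 1_{s=s'}$ on $S'$. Bessel's inequality gives $\sum_sw_s\le1$. Together with $1-\sum_sw_s$, these polynomials form a nonnegative partition of unity. Each member is nonzero at no more than one point of $S'$.

Multiply the $r$ partitions. We obtain a finite sum $1=\sum w$, where each $w\ge0$ has degree at most $D=2rF$ and is nonzero at no more than $r$ points of $S$.

Let $\sigma=s_1-s_1^\dagger$ come from a feasible pair with $\sigma[0]\le0$. Then $(w\sigma)[l]=0$ for $m+D<|l|\le N-D$. The hypothesis on $N$ reads $N-D>r(m+D+1)$. By Lemma 2, applied to $ws_1$ and $ws_1^\dagger$, each $w\sigma$ is zero or has strictly positive total mass. These masses add up to $\sigma[0]\le0$. Hence every $w\sigma$ vanishes, and so does $\sigma$.

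**(b)** Put $a=(r+1)/(2Q)$ and translate so that $t_0=-a$. The $r$ given points are then the points of $\Gamma=a+Q^{-1}\mathbb Z$ in $(-a,a)$. With $M=m+1$ and $b=1/(2M)$, the bound $Q\le3N$ gives

$$a/b=1+(rM-N)/Q\ge1+\varepsilon/3.$$

Since $a\to0$, we have $\sin^2\pi a\ge(1+\varepsilon/3)\sin^2\pi b$ for large $N$.

Let $f\in\mathcal C_{Q-2}(S)$ be nonzero. By (3), at each of the $r$ points we have $f\le2\pi\delta\|f\|_\infty\le4\pi\delta Q\int f$. Averaging over $\Gamma$ is exact for both $f$ and $f\sin^2\pi t$, so

$$\int f\sin^2\pi t\ \ge\ (1-4\pi r\delta)\sin^2(\pi a)\int f.$$

Thus (5) holds once $(1-4\pi r\delta)(1+\varepsilon/3)>1$. ∎

## Appendix C. Proof of Theorem 3

We prove both parts for every sufficiently large $J$, with $W,K_0,n_0$ depending on $J$ and $\varepsilon$. The constants $C,c>0$ may change from line to line. They depend only on $\varepsilon$, and in particular not on $J$.

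For part (a), we first construct polynomials that vanish on $S$ and peak near prescribed sets. Testing against them shows that any $q$ as in Lemma 1(a) is nearly nonnegative outside a locally small set. An averaging argument then gives $\int q>0$.

### C.1 Two auxiliary facts

We use a window of Ingham's type [18]. With $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, let

$$\Psi(x)=\prod_{j\ge1}\operatorname{sinc}^2\!\big(\varepsilon j^{-4/3}x/8\big).$$

Since $\sum j^{-4/3}\le4$, its Fourier transform is nonnegative and supported in $[-\varepsilon/2,\varepsilon/2]$. Each factor whose argument has modulus at least $1$ is at most $\pi^{-2}$, so $\Psi(x)\le Ce^{-c|x|^{3/4}}$.

For an integer $Q\ge1$, put $\psi_Q(t)=\sum_{j\in\mathbb Z}\Psi(Q(t+j))$. This is an even trigonometric polynomial of degree at most $\varepsilon Q/2$, with nonnegative coefficients. Therefore

$$\Psi(Q|t|)\le\psi_Q(t)\le Ce^{-c(Q|t|)^{3/4}},\qquad\psi_Q(iy)\ge1\quad(y\in\mathbb R). \tag{6}$$

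The second fact is a special case of the Logvinenko–Sereda theorem [19].

**Lemma 3.** *For each $\gamma\in(0,1]$ there is $c_0>0$ such that $\int_G|f|\ge c_0\|f\|_1$ for every $Q\ge1$, every $f\in\mathcal T_Q$, and every measurable $1/Q$-periodic set $G$ with $|G|\ge\gamma$.*

*Proof.* Let $f\neq0$. The function $\phi(u)=Q^{-1}\sum_{j=0}^{Q-1}|f((u+j)/Q)|$ is $1$-periodic with mean $\|f\|_1$. After a translation and a scaling, assume $\max\phi=\phi(0)=1$. Choose signs so that $g(u)=Q^{-1}\sum_j\pm f((u+j)/Q)$ has $g(0)=1$.

On the real line, $|g|\le\phi\le1$. Since $g$ has exponential type at most $2\pi$, it follows that $|g(u)|\le e^{2\pi|\operatorname{Im}u|}$. The entire functions with this bound and $g(0)=1$ form a compact family. On it, the quantity

$$\inf\Big\{\int_{G'}|g|:\ G'\subset[0,1],\ |G'|\ge\gamma\Big\}$$

is continuous and positive, hence at least some $c_0>0$. Taking $G'=\{u\in[0,1]:u/Q\in G\}$ gives $\int_G|f|=\int_{G'}\phi\ge c_0\ge c_0\|f\|_1$. ∎

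### C.2 Construction of peaks

Assume the hypotheses of part (a). Split the circle into *blocks* of $J$ consecutive cells. Each block contains at most $Jn$ spikes, so $\#S\le nK\le N$.

Call $t^*$ a *peak* if some nonzero polynomial $f\ge0$, of degree at most $(1+\varepsilon/2)nK$ and vanishing on $S$, attains its maximum at $t^*$.

**Lemma 4.** *Let $K\ge W\ge W_0+2J^2+2J+2$. If $E$ is a union of $J$ cells in a run of $W_0$ cells, there is a peak within distance $C_1/K$ of $E$. The constant $C_1$ depends only on $\varepsilon$.*

*Proof.* We use the coordinate $x=Kt\in\mathbb R/K\mathbb Z$, in which cells have length $1$ and a block starts at $0$.

*Step 1: a balanced set of zeros.* Choose a run $\mathcal I$ of whole blocks, with at most $W$ cells, that contains all points at distance less than $J^2+1$ from $E$. Call a cell of $\mathcal I$ *heavy* if it contains more than $n$ spikes.

Average the hypothesis over subsets of $J$ cells. This shows that any union of at least $J$ cells of $\mathcal I$ has at most $n$ spikes per cell on average. Applied to the union of $E$ and the heavy cells, it gives

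$$\sum_{\mathsf c\text{ heavy}}\big(\#(S\cap\mathsf c)-n\big)\ \le\sum_{\mathsf c\subset E,\ \mathsf c\text{ not heavy}}\big(n-\#(S\cap\mathsf c)\big). \tag{7}$$

Remove spikes $\alpha_1,\dots,\alpha_v$ from the heavy cells so that each keeps exactly $n$. Then add auxiliary points until each cell of $\mathcal I$ has $n$ points and each block outside $\mathcal I$ has $Jn$. The resulting set $Z$ has $nK$ points. By (7), we can select $v$ auxiliary points $\beta_1,\dots,\beta_v$ in $E$.

The periodic function $\mathsf D(x)=\#(Z\cap[0,x))-nx$ is bounded by $n$ on $\mathcal I$ and by $Jn$ elsewhere. For any $x_0$ within distance $1$ of $E$, the points outside $\mathcal I$ are at distance at least $J^2$ from $x_0$. Hence

$$|\mathsf D(s)|\le n\sqrt{1+|s-x_0|}\qquad\text{for all }s. \tag{8}$$

*Step 2: an upper bound on the potential.* Let

$$U(z)=\sum_{s\in Z}\log|\sin(\pi(z-s)/K)|.$$

The function $U(x+iy)$ is even in $y$ and increasing in $|y|$. The kernel $h(u)=\log|\sin(\pi(u+i)/K)|$ satisfies $|h'(u)|\le C(1+|u|)^{-1}$ and $|h''(u)|\le C(1+|u|)^{-2}$, where $|u|$ is the circular distance to $0$. Integration by parts gives

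$$U(x+i)-U(x_0+i)=\int\big[h'(x-s)-h'(x_0-s)\big]\,\mathsf D(s)\,ds.$$

Put $\xi=|x-x_0|$ and use (8). The region $|s-x_0|\le2\xi+2$ contributes at most $Cn\sqrt{1+\xi}\,\log(2+\xi)$. Elsewhere the bracket is at most $C\xi/|s-x_0|^2$ in modulus, which contributes at most $Cn\sqrt{1+\xi}$. Thus, for real $x$ and for $x_0$ within distance $1$ of $E$,

$$U(x)\le U(x+i)\le U(x_0+i)+Cn\,(1+|x-x_0|)^{2/3}. \tag{9}$$

*Step 3: a lower bound on a contour around $E$.* For real $x$,

$$U(x+i)-U(x)\le\tfrac12\sum_{s\in Z}\log\big(1+C|x-s|^{-2}\big).$$

Consider a cell adjacent to a cell of $E$, with center $x_c$. The mean of the right side over this cell is at most $C\sum_{s\in Z}(1+|s-x_c|)^{-2}$. By (8), at most $Cn(1+u)$ points of $Z$ lie within distance $u$ of $x_c$, so this sum is at most $Cn$. The cell therefore has an interior point $x$ with $U(x)\ge U(x+i)-Cn$.

For each cell of $E$, choose such points $x^-$ and $x^+$ in its left and right neighbors. Let $\Omega\subset\mathbb C/K\mathbb Z$ be the union of the open rectangles $(x^-,x^+)\times(-1,1)$. Every point $z_0=x_0+iy_0$ of $\partial\Omega$ lies on a horizontal or vertical side of one of them. Hence $x_0$ is within distance $1$ of $E$, $|y_0|\le1$, and

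$$U(z_0)\ge U(x_0+i)-Cn. \tag{10}$$

*Step 4: restoring the removed spikes.* The function

$$\mathcal R(z)=\prod_{j=1}^v\frac{\sin(\pi(z-\alpha_j)/K)}{\sin(\pi(z-\beta_j)/K)}$$

is rational in $\zeta=e^{2\pi iz/K}$. It is finite at $\zeta=0$ and $\zeta=\infty$, and all its poles lie in $\Omega$. By the maximum principle on the Riemann sphere, the maximum of $|\mathcal R|$ outside $\Omega$ is attained at some $z_0=x_0+iy_0\in\partial\Omega$. Define

$$f(z)=\mathcal R(z)^2\ \psi_K\Big(\frac{z-x_0}{K}\Big)^{n}\ \prod_{s\in Z}\sin^2\frac{\pi(z-s)}{K}.$$

The poles cancel. In the variable $t$, this is a nonnegative trigonometric polynomial of degree at most $(1+\varepsilon/2)nK$, and it vanishes on $S$.

Put $\Lambda=|\mathcal R(z_0)|^2e^{2U(x_0+i)}>0$. By (6) and (10), $|f(z_0)|\ge e^{-Cn}\Lambda$. Since $|y_0|\le1$, the last inequality of (3) gives

$$\|f\|_\infty\ge e^{-Cn}\Lambda.$$

For real $x\notin\Omega$, with $\xi=|x-x_0|$, the bounds (6) and (9) give

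$$f(x)\le\Lambda\exp\Big(n\big[C(1+\xi)^{2/3}-c\,\xi^{3/4}\big]\Big).$$

This is smaller than $\|f\|_\infty$ once $\xi$ exceeds a constant depending only on $\varepsilon$. So $f$ attains its maximum in $\Omega$ or within a bounded distance of $x_0$. ∎

### C.3 Proof of part (a)

Let $A$ be an integer, depending only on $\varepsilon$, to be chosen below. Put $W_0=2AJ+1$ and $W=W_0+2J^2+2J+2$.

Let $H$ be the union of the cells that have no peak within distance $C_1/K$. By Lemma 4, every run of $W_0$ cells contains fewer than $J$ cells of $H$.

Let $q\in\mathcal T_m$ satisfy $\int qp\ge0$ for all $p\in\mathcal C_N(S)$, and write $q^-=\max(-q,0)$.

*The negative part of $q$ is small outside $H$.* Let $t^*$ be a peak of $f$, normalized by $f(t^*)=1$. Then $p=f\,\psi_{nK}(\cdot-t^*)$ belongs to $\mathcal C_N(S)$. By (3) and (6), $p\ge1/4$ within distance $c/(nK)$ of $t^*$, so $\int p\ge c/(nK)$. By (6) again, the probability density $\bar p=p/\int p$ gives mass at most $C(1+Ku)^{-2}$ to $\{|s-t^*|\ge u\}$. Since $\int q\bar p\ge0$,

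$$-q(t^*)\le\int\big(q(s)-q(t^*)\big)\bar p(s)\,ds\le C\int\frac{|q'(s)|\,ds}{(1+K|s-t^*|)^2}.$$

Every $t\notin H$ is within $(C_1+1)/K$ of a peak. So the same bound holds for $q^-(t)$, with $t$ in place of $t^*$ and a larger $C$. Integrating and using (3), we get

$$\int_{\mathbb T\setminus H}q^-\le\frac CK\|q'\|_1\le\frac{Cm}{K}\|q\|_1\le\frac CJ\|q\|_1. \tag{11}$$

*Averaging away from $H$.* Averaging over cosets is the usual way to bound the negativity set of a zero-mean polynomial, as in the problem of [17]. We need a local version.

Put $L=K/J$, and take $K_0$ large enough that $L\ge4/\varepsilon$ and $K\ge W$. Let $Q=\lceil(1-\varepsilon/2)L\rceil$, so that $Q\le(1-\varepsilon/4)L$. Let $w$ be the Fejér kernel of degree $\lfloor\varepsilon L/2\rfloor$. It satisfies

$$w\ge0,\qquad\int w=1,\qquad\int_{|t|>A/L}w\le\frac1{\varepsilon A},\qquad\deg\big(q\,w(\cdot-x)\big)<Q.$$

For $x\in\mathbb T$, the set $H_x=H\cap[x-A/L,x+A/L]$ lies in a run of $W_0$ cells, so $|H_x|<1/L$. Hence

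$$G_x=\mathbb T\setminus(H_x+Q^{-1}\mathbb Z)$$

is $1/Q$-periodic and has measure at least $\varepsilon/4$. Define

$$\chi(t)=\int_{\mathbb T}w(t-x)\,\frac{\mathbf 1_{G_x}(t)}{|G_x|}\,dx.$$

This weight has three properties.

1. The frequencies of $\mathbf 1_{G_x}$ are multiples of $Q$, so $\int_{G_x}q\,w(\cdot-x)=|G_x|\int q\,w(\cdot-x)$. Therefore $\int q\chi=\int q$.
2. We have $0\le\chi\le4/\varepsilon$. If $t\in H$ and $|t-x|\le A/L$, then $t\notin G_x$. Therefore $\chi\le4/(\varepsilon^2A)$ on $H$.
3. Lemma 3, with $\gamma=\varepsilon/4$, applies to each $q\,w(\cdot-x)$. Therefore $\int|q|\chi\ge c_0\|q\|_1$.

Combining them with (11),

$$\int q=\int|q|\chi-2\int q^-\chi\ \ge\ \Big(c_0-\frac{8}{\varepsilon^2A}-\frac CJ\Big)\|q\|_1.$$

Choose $A$ and $J$ so large that the bracket is positive. Lemma 1(a) shows that $S$ is recoverable. ∎

### C.4 Proof of part (b)

By monotonicity in $m$, we may take $m+1=M=\lceil(1+\varepsilon)K/J\rceil$, so that $2\le M\le2K/J$. Center the run of $J$ cells at $0$. Put $b=1/(2M)$, $a=(1+\varepsilon/2)b$ and $X=\varepsilon J/8$. The arc $[-a,a]$ lies in the run, at distance at least $X/K$ from its ends.

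Let $f\in\mathcal C_{N+m-1}(S)$ be nonzero. For $J\ge4/\varepsilon$, its degree is at most $D=(1-\varepsilon/2)nK$. Fix $t\in[-a,a]$ with $f(t)>0$. For $1\le u\le X$, the arc of radius $u/K$ around $t$ contains at least $2u-2$ whole cells of the run. Each of them contains at least $2n$ zeros of $f$, counted with multiplicity.

Jensen's formula on the disc of radius $X/K$, together with (3), gives

$$\log\frac{f(t)}{\|f\|_\infty}\le\frac{4DX}{K}-4n\int_1^X\Big(1-\frac1u\Big)du=-4n\Big(\frac{\varepsilon X}{2}-1-\log X\Big).$$

For large $J$ this is at most $-n$. Since $2a\le J/K$ and $\|f\|_\infty\le3nK\int f$, we obtain $\int_{-a}^af\le3Jne^{-n}\int f$. Hence

$$\int f\sin^2\pi t\ \ge\ (1-3Jne^{-n})\sin^2(\pi a)\int f.$$

For large $K$ we have $\sin^2\pi a\ge(1+\varepsilon/2)\sin^2\pi b$. So (5) holds for large $n$. ∎

## Appendix D. Proof of Theorem 1

Write $\kappa=k/N$. It suffices to treat subsequences along which $\rho$ converges in $[1,\infty]$.

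In the obstruction arguments we have $k\to\infty$. For any fixed $\eta\in(0,1)$, a Poisson process of intensity $(1-\eta)k$ can then be coupled to lie inside $S$ with probability tending to $1$. So it suffices to find the obstructing pattern in this process.

### D.1 The case $\rho\to\rho_\infty<\infty$

Since $\log(1/\kappa)=I(\kappa)+O(1)$, we have $\kappa=N^{-1/\rho_\infty+o(1)}$.

*Recovery.* Along a further subsequence, $r=\lfloor(1+\varepsilon)\rho\rfloor\ge1$ is constant, and $r+1>\rho_\infty$. Put $\Delta=N^{\gamma-1}$. The probability that some arc of length $\Delta$ contains $r+1$ spikes is at most

$$k^{r+1}(2\Delta)^r=2^r\kappa^{r+1}N^{1+\gamma r}.$$

For a small fixed $\gamma>0$, this tends to $0$, and so does $k\Delta$. In particular, some gap of $S$ is longer than $\Delta$.

Number the spikes around the circle starting from that gap, and group them by their index modulo $r$. With probability tending to $1$, each group has minimum separation at least $\Delta$. Since $F=\lceil2/\Delta\rceil=o(N)$ and $rm\le(1-\varepsilon)N$, Proposition 3(a) applies.

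*Obstruction.* We may assume that $r=\lfloor(1-\varepsilon)\rho\rfloor$ is constant. The hypothesis and $m\le N$ give $2\le r<\rho_\infty$, so $k\to\infty$.

There are at least a constant multiple of $N$ disjoint translates of the pattern of $r$ arcs in Proposition 3(b). The Poisson process meets all the arcs of a given translate with probability at least a constant multiple of $\kappa^r$. These events are independent, and $N\kappa^r\to\infty$. So one of them occurs with probability tending to $1$.

### D.2 The case $\rho\to\infty$

Here $k=N^{1-o(1)}$ and $\rho=O(\log N)$. Since $|I(\theta\kappa)-I(\kappa)|\le|\theta-1|+|\log\theta|$ and $I(\kappa)\ge I(\kappa_0)>0$,

$$I(\theta\kappa)/I(\kappa)\to1\quad\text{as }\theta\to1,\text{ uniformly in }\kappa\le\kappa_0. \tag{12}$$

Let $\eta>0$ be small in terms of $\varepsilon$ and $\kappa_0$. Take $J$ and $W$ from Theorem 3 with $\eta$ in place of $\varepsilon$. In both constructions below, $n$ and $K$ tend to infinity.

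*Recovery.* Let $n=\lceil(1+\varepsilon/2)\rho/J\rceil$, and let $K$ be the largest multiple of $J$ with $(1+\eta)nK\le N$. For large $N$,

$$m+1\le(1-\varepsilon)N/\rho\le(1-\eta)K/J.$$

The number of spikes in $J$ given cells is binomial with mean $\theta\kappa Jn$, where $\theta=N/(nK)\to1+\eta$ and $\theta\kappa<1$. By Chernoff's bound and (12), it exceeds $Jn$ with probability at most

$$e^{-JnI(\theta\kappa)}\le N^{-1-\varepsilon/4}.$$

There are at most $2^WK=O(N)$ relevant choices of $J$ cells. So the hypothesis of Theorem 3(a) holds with probability tending to $1$.

*Obstruction.* Let $n=\lfloor(1-\varepsilon/2)\rho/J\rfloor$, and let $K$ be the smallest multiple of $J$ with $(1-\eta)nK\ge N$. For large $N$,

$$m\ge\frac{(1+\varepsilon)N}{(1-\varepsilon)\rho}\ge(1+\eta)K/J.$$

In the Poisson process, the cell counts are independent with mean $\theta\kappa n$, where now $\theta\to(1-\eta)^2$. Use $n!\le e\sqrt n\,(n/e)^n$. The probability that every cell of a given block has exactly $n$ points is then at least

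$$(e\sqrt n)^{-J}e^{-JnI(\theta\kappa)}\ge N^{-1+\varepsilon/4},$$

by (12) and $n=O(\log N)$. There are $K/J=N^{1-o(1)}$ independent blocks. So the hypothesis of Theorem 3(b) holds with probability tending to $1$. ∎

## Appendix E. Proofs of Theorem 4 and Proposition 5

### E.1 The upper bound

We view the data as a low-rank Toeplitz matrix plus a nearly banded one. The trace argument is in the spirit of minimum-trace factor analysis [20].

Put $u=\Phi(\hat s_1-s_1^\dagger)$, $h=\hat s_2-s_2^\dagger$, $D=(N+1)^d$ and $\theta=\sqrt{k/D}$. The subscripts lo and hi denote the parts with frequencies $|l|_\infty<m_0$ and $|l|_\infty\ge m_0$.

The matrix $T=(u[l-l'])_{l,l'\in\{0,\dots,N\}^d}$ is a positive semidefinite matrix minus one of rank at most $k$. It therefore has at most $k$ negative eigenvalues, and its nuclear norm satisfies

$$\|T\|_*\le\operatorname{tr}T+2\sqrt k\,\|T\|_F\le D\Big(\int u+2\theta\|u\|_2\Big).$$

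Let $\mathcal F$ be the tensor Fejér kernel of degree $N$, and let $v(t)=(e^{-2\pi il\cdot t})_l$. Then $v^*Tv=D\,(\mathcal F*u)$ and $\int vv^*=\mathrm{Id}$, so $D\|\mathcal F*u\|_1\le\|T\|_*$.

There are at most $(2m_0)^d$ low frequencies, and $\mathcal F[l]\ge2^{-d}$ at each of them. Thus

$$\|u_{\rm lo}\|_2\le(8m_0)^{d/2}\|\mathcal F*u\|_1\le\|\mathcal F*u\|_1/(4\theta).$$

Combining these inequalities gives

$$\int u\ \ge\ 2\theta\big(\|u_{\rm lo}\|_2-\|u_{\rm hi}\|_2\big). \tag{13}$$

Let $a=\|y-\Phi(\hat s_1+\hat s_2)\|_2$ and $b=\omega(m_0)\|\hat s_2\|_{\mathcal H}$. Then

$$\|u+\Phi h\|_2\le a+\delta,\qquad\|h_{\rm hi}\|_2\le b+R\,\omega(m_0),\qquad\|u_{\rm hi}\|_2\le a+b+\mathcal E.$$

Comparison with the objective at the true pair gives $\frac12(a^2+b^2)+\lambda_1\int u\le\frac12\mathcal E^2$. Insert (13) and $\lambda_1=\mathcal E/(2\theta)$ to obtain

$$\tfrac12(a-\mathcal E)^2+\tfrac12(b-\mathcal E)^2+\mathcal E\|u_{\rm lo}\|_2\le\tfrac52\mathcal E^2.$$

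Hence $\|u_{\rm lo}\|_2\le\frac52\mathcal E$ and $a+b\le(2+\sqrt{10})\mathcal E$. Both $\|u\|_2$ and $\|h\|_2$ are at most $\|u_{\rm lo}\|_2+a+b+\mathcal E\le9\mathcal E$.

In the Sobolev case, $\omega(m_0)\le\big(8(16k)^{1/d}/N\big)^\beta$. This gives the stated rate.

### E.2 The lower bounds

For integers $j,v\ge1$, let $\mu_{j,v}$ be the $j$-fold convolution of the uniform probability measure on $\{0,\dots,v-1\}/(2N)$. It has at most $j(v-1)+1$ atoms. For $1\le|l|\le N$,

$$|\mu_{j,v}[l]|=\Big|\frac{\sin(\pi lv/2N)}{v\sin(\pi l/2N)}\Big|^j\le\min\Big(1,\frac{N}{v|l|}\Big)^j. \tag{14}$$

Moreover, $|\mu_{j,v}[l]|\ge(2/\pi)^j$ for $|l|\le N/v$.

*Theorem 4.* In this paragraph, $c$ and $C$ depend only on $d$ and $\beta$. The constant backgrounds $\pm\delta$, with noise $\mp\delta$, give the same data. So the worst-case error is at least $\delta$.

Next take $j=\lceil\beta\rceil+1$, $v=\max(1,\lfloor k^{1/d}/j\rfloor)$ and $\mu=\mu_{j,v}^{\otimes d}$. This measure has at most $k$ atoms, and $v\le N$. By the bounds above, $g=\Phi\mu$ satisfies

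$$\|g\|_2^2\ge c\,(N/v)^d,\qquad\|g\|_{\mathcal H}^2\le C\,(N/v)^{2\beta+d}.$$

With $\tau=R/\|g\|_{\mathcal H}$, the scenes $(\tau\mu,0)$ and $(0,\tau g)$ give the same data. Their backgrounds are at distance at least $cR(v/N)^\beta$, and $v\ge k^{1/d}/(2j)$. Any estimator errs by at least half this distance on one of them. ∎

*Proposition 5.* Take $j=\lfloor km/(4N)\rfloor\ge1$, $v=\lceil2N/m\rceil$ and $\mu=\mu_{j,v}$. Since $j(v-1)\le k/2$ and $k\ge4$, this measure has at most $k$ atoms. They have representatives in an interval of length $k/(4N)$.

Write $\Phi\mu=g+g'$, where $g\in\mathcal T_m$ and $g'$ has frequencies $m<|l|\le N$. On that band, (14) gives $|\mu[l]|\le2^{-j}m/|l|$, so $\|g'\|_2^2\le2m\,4^{-j}$. For $|l|\le N/k\le m$, the phases of the atoms lie within $\pi/4$ of a common value, so $|\mu[l]|^2\ge1/2$. Hence $\|g\|_2^2\ge N/(2k)$.

Put $\tau=2^j\delta/\sqrt{2m}$. The scene $(\tau\mu,0)$ without noise and the scene $(0,\tau g)$ with noise $\tau g'$ give the same data. Their backgrounds are at distance at least $\frac12\,2^j\delta\sqrt{N/(km)}$, which proves the claim. ∎
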